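# A Sharp Distortion Threshold for the Convergence of Volumetric Stretch Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volumetric stretch energy minimization (VSEM) is a fixed-point iteration for volume-/mass-preserving parameterizations of tetrahedral meshes. Its existing convergence theorem rests on spectral assumptions about products of iteration matrices and concerns a subsequence of increments. We show that convergence is governed by the ratio of the largest to the smallest stretch factor. On every mesh, the whole sequence converges if this ratio is eventually at most $1.9$. Any bound below $2$ suffices if no step stretches lengths by more than a factor of $3$. For almost every mass distribution, convergence to a regular limit is R-linear, with an explicit bound on the ratio. The threshold $2$ is sharp: above it, we construct orbits of period two. We also give a safeguard, needing no extra linear solves, that decreases the energy even on folded maps. With a transport penalty, the safeguarded method converges from every initial map.

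**Key words.** volume-/mass-preserving parameterization, stretch energy, R-linear convergence, null Lagrangian, optimal mass transport

**MSC codes.** 65D18, 68U05, 65K10

## 1. Introduction

A volume-/mass-preserving parameterization carries data from an irregular solid to a ball or a cube without changing local volumes. Such maps are used in registration and medical image segmentation. The VSEM algorithm of Yueh, Li, Lin, and Yau [2] computes them by fixing the boundary and repeatedly solving a weighted Laplace equation.

Huang, Liao, Lin, Yueh, and Yau [1] identified the underlying energy and its gradient and analyzed the increments $\boldsymbol\varepsilon^{(m)}$ of the iteration. Their Theorem 4.3 considers products of the matrices that relate consecutive increments. It assumes that these products are bounded, diagonalizable, and have nonincreasing spectral radii below one. It concludes that $\|\boldsymbol\varepsilon^{(m_j)}\|_\infty^{1/m_j}<1$ along a subsequence. This conclusion does not by itself supply a limit or a geometric ratio.

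Tan, Li, Lin, and Yau [3] extended VSEM to all dimensions. Later convergence results concern other algorithms. Liu, Huang, Lin, and Yueh [4] note that the fixed-point iteration has no general guarantee, and they prove one for a conjugate gradient method with strong Wolfe line searches. For surfaces, Liu, Sakai, and Yueh [5] show that the gradient tends to zero along a discrete flow with small time steps. Liu [6] studies that flow under mesh refinement.

In this paper, we return to the original iteration and make three contributions.

1. We prove a mesh-independent energy decay inequality for a full VSEM step (Theorem 3.2). It replaces the spectral assumptions of [1] by a bound on stretch factors and yields convergence of the whole sequence, with rates (Theorem 4.3). For instance, it is enough that the stretch factors eventually stay in $[0.7,1.3]$. Corollary 4.4 gives conditions on the initial map alone.
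2. We prove that the threshold $2$ cannot be raised (Theorem 5.3), and that the decay constant is optimal.
3. We give a safeguarded iteration with an unconditional $\mathcal O(1/m)$ residual bound. For a penalized optimal mass transport (OMT) problem, it converges from every initial map, and R-linearly for almost all data (Theorem 6.2).

Several of our tools are classical. Adding null Lagrangians to an integrand, and testing the resulting bound on a spherical inclusion, come from the theory of composites [7]. The passage from descent to convergence follows [8, 9]. Section 5 uses thin levers, in the spirit of the thin structures of Camar-Eddine and Seppecher [10]. The safeguard is related to block descent for multiconvex functions [11].

Section 2 collects the basic identities. Sections 3 and 4 prove energy decay and convergence, Section 5 proves sharpness, and Section 6 treats the safeguard. Section 7 concludes.

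Our notation is as follows.

- $\mathtt I$ and $\mathtt B$ index the interior and boundary vertices.
- $\mathbf f$ is the matrix of vertex values of a map $f$, with rows $\mathbf f_i$ and columns $\mathbf f^s$.
- $|A|$ and $\|A\|_2$ are the Frobenius and spectral norms.
- $A^{\rm s}$ and $A^{\rm a}$ are the trace-free symmetric part and the antisymmetric part of $A$.
- $[a_0,\dots,a_k]$ is the simplex with vertices $a_0,\dots,a_k$.

## 2. Simplicial maps and the volumetric stretch energy

Let $\mathcal M\subset\mathbb R^3$ be a tetrahedral mesh homeomorphic to a ball, with $\mathtt I\ne\emptyset$ and a mass $\mu(\tau)>0$ on each tetrahedron $\tau$. All maps $f:\mathcal M\to\mathbb R^3$ are continuous, affine on each tetrahedron, and have the same prescribed boundary values. We identify $f$ with $\mathbf f_{\mathtt I}$. Let $\mathbb U$ be the space of continuous piecewise affine vector fields that vanish on $\partial\mathcal M$.

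Let $V_\tau(f)$ be the signed volume of $f(\tau)$, and put $\rho_\tau(f)=V_\tau(f)/\mu(\tau)$. This is the reciprocal of the stretch factor. We call $f$ *orientation-preserving* if all $V_\tau(f)>0$, and *mass-preserving* if $\rho_\tau(f)$ is independent of $\tau$. The *distortion* of two orientation-preserving maps is
$$
\kappa(f,g)=\frac{\max_\tau\max\{\rho_\tau(f),\rho_\tau(g)\}}{\min_\tau\min\{\rho_\tau(f),\rho_\tau(g)\}},\qquad \kappa(f)=\kappa(f,f).
$$

The gradient $\nabla_iV_\tau$ with respect to a vertex $\mathbf f_i$ of $f(\tau)$ is normal to the opposite face, with length one third of its area. The stretch Laplacian of [1] can therefore be written as
$$
[L(f)]_{ij}=\sum_\tau\frac{\nabla_iV_\tau\cdot\nabla_jV_\tau}{\mu(\tau)}.\tag{2.1}
$$
We use $E=\frac23E_V$, where $E_V$ is the energy of [1]. By [1, Section 3],
$$
E(f)=\sum_\tau\frac{V_\tau(f)^2}{\mu(\tau)},\qquad \nabla E(f)=2[L(f)\mathbf f]_{\mathtt I}.
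$$
A VSEM step solves $[L(f)\mathbf g]_{\mathtt I}=0$ for $g$. Thus the iteration is
$$
f^{(m+1)}=\Phi(f^{(m)}),\qquad \Phi(f)=f-\tfrac12[L(f)]_{\mathtt I,\mathtt I}^{-1}\nabla E(f).\tag{2.2}
$$
Multiplying $\mu$ by a constant does not change $\Phi$. For $u\in\mathbb U$, define
$$
D_f(u)=\operatorname{tr}(\mathbf u^\top L(f)\mathbf u),\qquad H_f(u)=\tfrac12\nabla^2E(f)(u,u).
$$
We often omit the index $\tau$ in sums over tetrahedra.

**Lemma 2.1.** *Let $f$ be orientation-preserving and $u\in\mathbb U$. On each tetrahedron, put $A=\nabla u(\nabla f)^{-1}$ and $p=\operatorname{tr}A$. Then*
$$
D_f(u)=\sum\rho V|A|^2,\qquad \tfrac12\nabla E(f)\cdot u=\sum\rho Vp,\qquad H_f(u)=\sum\rho V(2p^2-\operatorname{tr}A^2),\tag{2.3}
$$
$$
\sum Vp=\sum V(p^2-\operatorname{tr}A^2)=\sum V(\det(I+A)-1)=0.\tag{2.4}
$$
*Moreover, $[L(f)]_{\mathtt I,\mathtt I}$ is positive definite, and $f(\mathcal M)$ lies in the convex hull of $f(\partial\mathcal M)$.*

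*Proof.* The barycentric coordinates of $f(\tau)$ have gradients $\nabla_iV_\tau/V_\tau$. This gives the formula for $D_f$, and hence definiteness. The other two formulas in (2.3) follow by expanding
$$
V_\tau(f+tu)=V_\tau(f)\det(I+tA).
$$
The total signed volume depends only on the boundary values. It is therefore independent of $t$, which gives (2.4).

The number of image tetrahedra covering a generic point equals the winding number of $f|_{\partial\mathcal M}$ about it. This number vanishes outside the convex hull. ∎

## 3. Energy decay vs. volume distortion

Put
$$
\lambda(K)=\frac{5K-2}{K+2}.
$$
This function is increasing, and $K\le\lambda(K)\le2$ for $1\le K\le2$. We first prove a matrix inequality and then sum it over the mesh.

### 3.1. A pointwise inequality

**Lemma 3.1.** *Let $1\le K\le2$ and $\lambda=\lambda(K)$. For $A\in\mathbb R^{3\times3}$, put*
$$
F=I+A,\qquad J=\det F,\qquad p=\operatorname{tr}A,\qquad q=(p^2+|A|^2-\operatorname{tr}A^2)^{1/2}.
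$$
*Suppose that $\rho$ and $\rho J$ belong to $[1,K]$, and set*
$$
X=\rho(J-1)^2+2(\rho-1)(J-1-p),\qquad Y=q^2+(\rho-1)|A|^2.
$$
*If $\|F\|_2\le3$, then $X\le\lambda Y$. In all cases, $X\le\lambda Y+\frac{(K-1)^2}{11}|A|^2$.*

*Proof.* We have
$$
\lambda Y-X=\lambda q^2+(\rho-1)(2p+\lambda|A|^2)-\phi(J),\qquad \phi(J)=\frac{(\rho J-1)^2-(\rho-1)^2}{\rho}.\tag{3.1}
$$
The function $\phi$ is increasing for $\rho J\ge1$.

Since $J>0$, the matrix $F$ has an eigenvalue $z>0$. Its other eigenvalues $w_1,w_2$ are conjugate, or real with the same sign. Put $r=|w_1|+|w_2|$ and $s=z+r-3$. The arithmetic–geometric mean inequality gives $(1+s/3)^3\ge J$.

We use Schur's inequality: the squared Frobenius norm is at least the sum of the squared moduli of the eigenvalues. Since $w_1+w_2+2\mathrm i\operatorname{Im}w_1$ has modulus $r$, it gives
$$
q^2\ge p^2+4(\operatorname{Im}w_1)^2\ge(|z-3|-r)^2.\tag{3.2}
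$$
With the Cauchy–Schwarz inequality, it also gives $|A|^2\ge s^2/3$ and
$$
2p+|A|^2=|F|^2-3\ge2s+s^2/3.\tag{3.3}
$$

*Case 1: $z\le3$.* This includes the case $\|F\|_2\le3$. Now $q^2\ge s^2$, so
$$
\lambda Y-X\ge\psi(s)-\phi(J),\qquad \psi(s)=\tfrac\lambda3(\rho+2)s^2+2(\rho-1)s.
$$
Let $x=\min\{1+s/3,(K/\rho)^{1/3}\}$. Then $x^3\ge J$, and either $s=3(x-1)$ or $s\ge3(x-1)\ge0$. Hence
$$
\psi(s)-\phi(J)\ge\psi(3(x-1))-\phi(x^3)=(x-1)^2\,[3\lambda(\rho+2)-N],
$$
where
$$
N=\rho(1+x+x^2)^2+2(\rho-1)(x+2).
$$
If $x\le1$, then $N\le15\rho-6=3\lambda(\rho)\,(\rho+2)$, and $\lambda(\rho)\le\lambda$ finishes this subcase.

If $x>1$, put $k=\rho x^3\le K$ and $y=x^{-3}$. Then
$$
N=(k-2)x+k\,(2+3y^{1/3}+4y^{2/3}+5y)-4.
$$
We have $(k-2)x\le k-2$. Bounding the concave function of $y$ by its tangent at $1$, we obtain
$$
N\le15k-6-\tfrac{26}3(k-\rho)\le3(k+2)\lambda-3(k-\rho)\lambda=3(\rho+2)\lambda.
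$$
Thus $X\le\lambda Y$ throughout Case 1.

*Case 2: $z>3$.* By (3.3), the middle term of (3.1) is nonnegative. Also $\phi(J)\le(K-1)^2\le1$, and $\phi(J)\le0$ when $J\le1$. So $X\le\lambda Y$ unless $J>1$ and $q<1$, which we now assume.

If $z\le4$, then $r\ge2\sqrt{J/z}\ge1$, and (3.2) gives $q\ge4-z$. Thus $z\ge4-q$ in any case. Since $p\le q$,
$$
|A|^2=|F|^2-3-2p\ge(4-q)^2-3-2q\ge13-10q.
$$
Put $\eta=(K-1)^2/11$. As $\lambda\ge K$, we have $\eta/\lambda\le1/22$. Therefore
$$
\lambda q^2+\eta|A|^2\ge13\eta-25\eta^2/\lambda\ge11\eta\ge\phi(J).\qquad∎
$$

### 3.2. Decay of the energy

We call a step from $f$ to $g$ *moderate* if $\|\nabla g(\nabla f)^{-1}\|_2\le3$ on every tetrahedron.

**Theorem 3.2.** *Let $f$ and $g=\Phi(f)$ be orientation-preserving, with $\kappa(f,g)\le K\le2$. If the step is moderate, then*
$$
E(f)-E(g)\ge\frac{3(2-K)}{K+2}\,D_f(g-f).\tag{3.4}
$$
*For an arbitrary step, the same inequality holds with the constant*
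$$
\frac{3(2-K)}{K+2}-\frac{(K-1)^2}{11},
$$
*which is positive for $K\le1.9$.*

*Proof.* Scale $\mu$ so that all $\rho_\tau(f)$ and $\rho_\tau(g)$ lie in $[1,K]$. Apply Lemma 2.1 to $u=g-f$, and note that $\rho_\tau(g)=\rho J$. By (2.2) and (2.3), $D_f(u)=-\sum\rho Vp$. Using (2.4), we get
$$
E(g)-E(f)+2D_f(u)=\sum\rho V(J^2-1-2p)=\sum VX,\qquad D_f(u)=\sum VY.
$$
Now apply Lemma 3.1, together with $\sum V|A|^2\le D_f(u)$ and $2-\lambda(K)=3(2-K)/(K+2)$. The second constant decreases in $K$, and at $K=1.9$ it equals $1/13-81/1100>0$. ∎

### 3.3. Hessian of the energy

**Lemma 3.3.** *In the setting of Lemma 2.1, for every real $\lambda$,*
$$
\lambda D_f(u)-H_f(u)=\sum V\Big\{[2+2\lambda-(5-\lambda)\rho]\frac{p^2}3+(1+\lambda)(\rho-1)|A^{\rm s}|^2+[(\lambda-1)\rho+1+\lambda]|A^{\rm a}|^2\Big\}.\tag{3.5}
$$
*In particular, the eigenvalues of $H_f$ relative to $D_f$ are at most $\lambda(\kappa(f))$.*

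*Proof.* Add the zero quantity $(1+\lambda)\sum V(p^2-\operatorname{tr}A^2)$ to the left side. Then substitute
$$
|A|^2=\tfrac13p^2+|A^{\rm s}|^2+|A^{\rm a}|^2,\qquad \operatorname{tr}A^2=\tfrac13p^2+|A^{\rm s}|^2-|A^{\rm a}|^2.
$$
For the last assertion, scale so that $1\le\rho\le K=\kappa(f)$, and take $\lambda=\lambda(K)$. Since $2+2\lambda=(5-\lambda)K$, all three coefficients are nonnegative. ∎

## 4. Convergence of the VSEM iteration

We use the Łojasiewicz inequality [12]: near any point $x^*$, a polynomial $G$ satisfies
$$
|G(x)-G(x^*)|^\theta\le C\|\nabla G(x)\|\tag{4.1}
$$
for some $C>0$ and $\theta\in[\frac12,1)$. The next lemma is the standard argument of [8, 9].

**Lemma 4.1.** *Let $G$ be a polynomial. Suppose that there are $c,C>0$ and a neighborhood of $x^*$ such that, whenever $x_m$ lies in it,*
$$
G(x_m)-G(x_{m+1})\ge c\|x_{m+1}-x_m\|^2,\qquad \|\nabla G(x_m)\|\le C\|x_{m+1}-x_m\|.\tag{4.2}
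$$

*(i) Suppose that $G(x_m)$ is nonincreasing and $x^*$ is an accumulation point. Then $x^*$ is critical, and $\|x_m-x^*\|=\mathcal O(m^{-\alpha})$ for some $\alpha>0$. The convergence is R-linear if (4.1) holds with $\theta=\frac12$.*

*(ii) Suppose that $x^*$ is a local minimizer and the sequence is generated by a continuous map fixing $x^*$. If $x_0$ is close enough to $x^*$, then the sequence stays in any prescribed neighborhood of $x^*$, and $G(x_m)\to G(x^*)$.*

*Proof.* Put $g_m=G(x_m)-G(x^*)$. In both cases, $g_m\ge g_{m+1}\ge0$ whenever $x_m$ lies in a small ball about $x^*$. For such $m$, concavity, (4.1), and (4.2) give
$$
\|x_{m+1}-x_m\|\le C'(g_m^{1-\theta}-g_{m+1}^{1-\theta}),\qquad g_m-g_{m+1}\ge c'g_m^{2\theta}.
$$
The first inequality telescopes. Once the sequence is close enough to $x^*$, it therefore stays in the ball, and its remaining length is at most $C'g_m^{1-\theta}$. The second inequality gives geometric decay of $g_m$ if $\theta=\frac12$, and $g_m=\mathcal O(m^{-1/(2\theta-1)})$ otherwise. The limit is critical by (4.2). ∎

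Call $f$ *regular* if no $V_\tau(f)$ vanishes and the derivative of the volume map $f\mapsto(V_\tau(f))_\tau$ has, at $f$, the largest rank that it attains anywhere. Regular maps form an open subset of full measure of the orientation-preserving maps. A regular critical point need not be isolated.

**Lemma 4.2.** *There is a null set $\mathcal N$ of mass distributions, depending only on the mesh and the boundary map, with the following property. At a critical point $f^*$, the energy $E$ satisfies (4.1) with $\theta=\frac12$ in each of these cases:*

*(a) $\nabla^2E(f^*)$ is nonsingular;*

*(b) $f^*$ is regular and mass-preserving;*

*(c) $f^*$ is regular and $\mu\notin\mathcal N$.*

*Proof.* Case (a) follows from Taylor's theorem.

By the constant rank theorem, countably many charts cover the regular maps, and in each chart the volume map is $\iota\circ\pi$, with $\pi$ a submersion and $\iota$ an immersion. Thus $E=e\circ\pi$, where $e=\sum_\tau\iota_\tau^2/\mu(\tau)$. Locally, $\|\nabla E\|\ge c\|\nabla e\circ\pi\|$. It therefore suffices to show that the critical point $y^*=\pi(f^*)$ of $e$ is nondegenerate.

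In case (b), the total volume is fixed, so
$$
e(y)-e(y^*)=\sum_\tau\frac{(\iota_\tau(y)-\iota_\tau(y^*))^2}{\mu(\tau)}.
$$
The Hessian at $y^*$ is positive definite because $\iota$ is an immersion.

In case (c), the map $(\iota_\tau^2)_\tau$ is also an immersion, and $e$ is its inner product with $(1/\mu(\tau))_\tau$. By Sard's theorem, almost every linear function has only nondegenerate critical points on an immersed manifold [13, §1.7]. Let $\mathcal N$ be the union of the exceptional sets over all charts. ∎

We can now prove the main theorem.

**Theorem 4.3.** *Let $f^{(m)}$ be the VSEM iterates (2.2). Suppose that, for some $K<2$ and all large $m$, they are orientation-preserving and*
$$
\kappa(f^{(m)},f^{(m+1)})\le K.
$$
*If $K>1.9$, suppose also that these steps are moderate.*

*(i) The whole sequence converges to an orientation-preserving critical point $f^*$ of $E$, and $\|f^{(m)}-f^*\|=\mathcal O(m^{-\alpha})$ for some $\alpha>0$.*

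*(ii) In each of the cases (a)–(c) of Lemma 4.2,*
$$
\limsup_{m\to\infty}\|f^{(m)}-f^*\|^{1/m}\le\max\Big\{1-\lambda_+,\ \frac{4(\kappa(f^*)-1)}{\kappa(f^*)+2}\Big\}<1,\tag{4.3}
$$
*where $\lambda_+$ is the least positive eigenvalue of $H_{f^*}$ relative to $D_{f^*}$.*

*Proof.* The mean $\bar\rho=\sum V_\tau/\sum\mu(\tau)$ is fixed by the boundary map. For large $m$, the iterates lie in the set where every $\rho_\tau\ge\bar\rho/2$. By Lemma 2.1, this set is compact, and on it the eigenvalues of $L_{\mathtt I,\mathtt I}$ lie between positive constants. Theorem 3.2 and (2.2) now give (4.2). Lemmas 4.1 and 4.2 prove (i) and the R-linear convergence in (ii).

It remains to bound the ratio. The number $\lambda_+$ exists, because moving one vertex gives matrices $A$ of rank at most one, and then $H_{f^*}(u)=\sum\rho Vp^2>0$.

The increments $\boldsymbol\varepsilon^{(m)}=f^{(m)}-f^{(m-1)}$ satisfy $\boldsymbol\varepsilon^{(m+1)}=T_m\boldsymbol\varepsilon^{(m)}$, where $T_m$ is the mean of $\Phi'$ on the segment from $f^{(m-1)}$ to $f^{(m)}$. Thus $T_m\to\Phi'(f^*)$. By (2.2), the eigenvalues of this limit are $1-\lambda$, with $\lambda$ an eigenvalue of $H_{f^*}$ relative to $D_{f^*}$.

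The Perron-type theorem of Pituk [14] says that a solution of a linear recursion with convergent matrices either vanishes eventually, or has the $m$th root of its norm converging to the modulus of an eigenvalue of the limit matrix. Here that modulus is less than one, so the corresponding $\lambda$ is positive. Lemma 3.3 gives $\lambda_+\le\lambda\le\lambda(\kappa(f^*))$. Summing the increments proves (4.3). ∎

For a mass-preserving limit, the bound in (4.3) is $1-\beta^2$. Here $\beta$ is the least nonzero singular value of the divergence on the image mesh, measured against $\|\nabla u\|_{L^2}$. This is also the rate of the Uzawa iteration with unit step; compare [15].

**Corollary 4.4.** *The hypotheses of Theorem 4.3 hold under either of the following conditions.*

*(i) The map $f^{(0)}$ is sufficiently close to an orientation-preserving local minimizer of $E$ with distortion less than $2$.*

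*(ii) With the normalization $\bar\rho=1$,*
$$
\sum_\tau\mu(\tau)\,(\rho_\tau(f^{(0)})-1)^2\le\tfrac1{144}\min_\tau\mu(\tau).
$$

*Proof.* For (i), the steps near the minimizer are moderate and have distortion bounded away from $2$. Apply Theorem 3.2 and Lemma 4.1(ii).

For (ii), the left side is $\Delta=E-\sum\mu(\tau)$. Suppose that $f$ satisfies the stated bound, so that $|\rho-1|\le1/12$. For its step $u$, put $S=\sum V|A|^2$. By (2.4), $\sum Vp^2\le S$, and
$$
\tfrac{11}{12}S\le D_f(u)=-\sum V(\rho-1)p\le\big(\tfrac{13}{12}\Delta S\big)^{1/2}.
$$
Since $V_\tau\ge\frac{11}{12}\min\mu$, we get $|A|^2\le13/1331<0.01$ on each tetrahedron. Hence $|J-1|\le(1+|A|/\sqrt3)^3-1<0.19$, and
$$
\kappa(f,\Phi(f))\le\frac{13}{11}\cdot\frac{1.19}{0.81}<1.9.
$$
By Theorem 3.2, $\Delta$ does not increase. Induction completes the proof. ∎

**Remark 4.5.** R-linear convergence can fail at a nonregular limit, even a volume-preserving one. Let $\omega_k$, $k\in\mathbb Z/3$, be the cube roots of unity on the equator, and put $a_k=-\omega_k/4$. Join the seven triangles
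$$
[\omega_{k+1},\omega_{k+2},a_k],\qquad[\omega_k,a_{k+1},a_{k+2}],\qquad[a_0,a_1,a_2]
$$
to both poles. Take $\mu(\tau)=|\tau|$ and the identity on the boundary.

A volume-preserving map preserves the areas of the equatorial projections of these triangles. The image of $a_k$ therefore projects to $(-\frac14+\mathrm it_k)\omega_k$, where
$$
5(t_k-t_{k+1})=4\sqrt3\,t_kt_{k+1}.
$$
If one $t_k$ vanishes, all do. Otherwise, dividing by $t_kt_{k+1}$ and summing gives a contradiction. The volumes then fix the heights, so the identity is the only minimizer. Nearby orbits converge to it, by Corollary 4.4(i) and Lemma 4.1(ii).

However, the direction $t_0=t_1=t_2$ preserves all volumes to first order. Thus $\Phi'(\mathrm{id})$, whose eigenvalues lie in $[0,1]$, has the eigenvalue $1$. Split $f-\mathrm{id}=x+y$ into its components in that eigenspace and in the $D_{\mathrm{id}}$-orthogonal complement. Near the identity, the cone $\|y\|\le\|x\|$ is invariant, and each step changes $x$ by $\mathcal O(\|x\|^2)$. Orbits starting in this cone with $x\neq0$ converge more slowly than any geometric sequence.

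## 5. Sharpness of the distortion threshold

In this section, the mesh triangulates a polytope $\Omega$, and we work near $f=\mathrm{id}$. Thus $A=\nabla u$ and $p=\operatorname{div}u$. Given a positive piecewise constant function $\rho$, we take $\mu(\tau)=|\tau|/\rho_\tau$. By (2.3), the identity is critical exactly when
$$
\int_\Omega\rho\operatorname{div}v=0\qquad\text{for all }v\in\mathbb U.\tag{5.1}
$$
The bound in Lemma 3.3 is attained in the continuum by a ball on which $\rho$ is large. Our task is to find a mesh on which such a $\rho$ satisfies (5.1).

### 5.1. Construction of the mesh

The first lemma will be used to remove divergence-free fields.

**Lemma 5.1.** *Let two tetrahedra lie on opposite sides of a common face. Split the face into three triangles at a point $m_0$, and split two of these at points $m_1,m_2$. Join the seven triangles to both apexes. After a small generic displacement of $m_0,m_1,m_2$, every continuous divergence-free field that is affine on each of the fourteen tetrahedra is affine on their union.*

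*Proof.* Choose affine coordinates with the apexes at $0$ and $e_3$. A prime denotes projection along $e_3$. After subtracting a divergence-free affine field, we may assume that the field $v$ vanishes at both apexes.

The two tetrahedra over a triangle have total volume equal to one third of its projected area. Hence $v'$ preserves all seven projected areas to first order. At the three outer vertices of the face, it follows that $v'=Cx'+t$ with $\operatorname{tr}C=0$. The areas of the subtriangles force the same formula at $m_0$, and then at $m_1,m_2$. Subtracting $(Cx',0)$ leaves
$$
v=\varphi\,t+\zeta e_3,
$$
where $t$ is horizontal, $\varphi$ is $0$ at the apexes and $1$ at all other vertices, and $\zeta$ is piecewise affine.

Three tetrahedra surround the edge $[0,m_i]$, for $i=1,2$. On them, the continuous piecewise affine functions modulo affine ones form a one-dimensional space. It is spanned by $\varphi$, because $m_i$ is generically not coplanar with its three neighbors in the subdivided face. So $\zeta-c_i\varphi$ is affine there for some $c_i$.

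The three jumps of $\nabla\varphi$ are normal to three distinct planes through this edge. They sum to zero and are not all zero, so none is zero. Since $\operatorname{div}v=0$, the vector $t+c_ie_3$ is orthogonal to all of them, and hence parallel to $m_i$. Generically $m_1'$ and $m_2'$ are independent, so $t=0$.

Now $\partial_3\zeta=0$, so $\nabla\zeta$ can jump only across vertical faces. Generically, an interior face is vertical only if it contains an outer vertex of the subdivided face that lies on the axis. There is at most one such vertex. The fourteen tetrahedra remain connected through the nonvertical faces, so $\zeta$ is affine. ∎

**Proposition 5.2.** *Let $P$ be a convex polytope inscribed in the unit sphere, let $k>1$, and put $\rho_0=1+(k-1)\mathbf 1_P$. Let $U$ be a compactly supported Lipschitz field with $U(x)=x$ on $P$, and let $\eta>0$.*

*There are a triangulated convex polytope $\Omega\supset\operatorname{supp}U$ with boundary vertices on a sphere, a piecewise constant $\rho$, and a field $u\in\mathbb U$ such that:*

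*(a) $|\rho-\rho_0|\le\eta$, and (5.1) holds;*

*(b) $\|\nabla(u-U)\|_{L^2}\le\eta$;*

*(c) the only divergence-free field in $\mathbb U$ is zero.*

*Proof.* Think of $\rho$ as a pressure. We attach thin levers to the vertices of $P$. They transfer its outward forces to distant points at which $u$ is small. The large parameters $\ell,n,R$ are chosen in that order.

*Step 1: the special tetrahedra.* Triangulate $P$ without new vertices. For each vertex $\omega$, choose three positively oriented orthonormal frames $(e_1,e_2,e_3)$. Take their vectors $e_3$ distinct and close to $\omega$, and their vectors $e_2$ linearly independent.

For each frame, use local coordinates with origin at $\omega+\ell^2e_3$. In these coordinates $\omega=(0,0,-\ell^2)$. Put
$$
b=(0,0,-\ell),\qquad W=\{x_3<0,\ |x_1|+|x_2|+x_3<1\}.
$$
We attach three kinds of tetrahedra.

*Props.* Fix triangles in the relative interiors of three slanted faces of $W$, one in each. Their normals are independent. Dilate the triangles by $\ell$ and join them to $b$.

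*Levers.* Write $e(\vartheta)=(\cos\vartheta,\sin\vartheta,0)$. The lever consists of the $n$ tetrahedra $[\omega,b,y_i,z_i]$, where
$$
y_i=\frac1n\,e\Big(\frac{2i}{n^2}\Big),\qquad z_i=\frac2n\,e\Big(\frac{2i+1}{n^2}\Big),\qquad 1\le i\le n.
$$
They occupy disjoint angular sectors and meet only along $[\omega,b]$. Fix $\delta>0$ so small that
$$
S=[\omega,\,0,\,(\delta,0,0),\,(\delta,\delta^2,0)]
$$
meets the props only at $b$, and meets $P$ and the other sets $S$ at most at $\omega$. For large $n$, the lever lies in $S$.

*Anchors.* Call the points $y_i,z_i$ and the base vertices of the props *terminals*. They lie on $\partial(\ell W)$. From each terminal, draw three rays in generic directions close to $e_3$. These rays leave the convex set $\ell\overline W$ at once. They stay in $\{x_3\ge-C\ell\}$, whereas $\operatorname{supp}U$ and the levers and props of other frames lie in $\{x_3\le-c\ell^2\}$. Any two rays are nonparallel and meet at most at a common terminal.

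Around each ray direction, inscribe in the unit sphere a small equilateral triangle normal to that direction. Dilate it by $R$ about the center of the sphere, and join it to its terminal. For small triangles and large $R$, these anchors lie in narrow cones about the rays and have the same intersection properties.

Let $\Omega$ be the convex hull of the anchor bases and finitely many further points of the sphere of radius $R$. Choose these points outside the caps cut off by the bases, and so that $\Omega$ contains the ball of radius $R/2$. Each base is then a facet. Triangulate $\partial\Omega$ without new vertices.

Call the tetrahedra of $P$, the props, the levers, and the anchors *special*. Together with $\partial\Omega$, they form a geometric simplicial complex $\mathcal G$.

*Step 2: the pressure.* Set $\rho=k$ on $P$ and $\rho=1$ outside the special tetrahedra. On any mesh containing $\mathcal G$, condition (5.1) says that the force $\sum_\tau(\rho_\tau-1)\nabla_iV_\tau$ vanishes at each interior vertex.

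As $n\to\infty$, we have $\sum(z_i-y_i)\to e_1$ and $\sum y_i\times z_i\to0$. The sums of the volume gradients over one lever, at $\omega$ and at $b$ respectively, are therefore
$$
-\tfrac16\sum(y_i-b)\times(z_i-b)\to-\tfrac\ell6e_2,\qquad \tfrac16\sum(y_i-\omega)\times(z_i-\omega)\to\tfrac{\ell^2}6e_2.
$$
Thus constant values $\rho-1=\mathcal O(1/\ell)$ on the three levers cancel the force of $P$ at $\omega$. This leaves a force $\mathcal O(\ell)$ at each $b$.

The volume gradients of the props at $b$ are $\ell^2$ times three fixed independent vectors. Values $\rho-1=\mathcal O(1/\ell)$ on the props cancel that force.

The remaining interior forces act at terminals and do not depend on $R$. The anchors cancel them with $\rho-1=\mathcal O(R^{-2})$. This proves (a).

*Step 3: a Lipschitz field that is affine on the special tetrahedra.* We use the following fact. Lipschitz functions on two finite unions of closed convex polyhedra, one union being compact, have a common Lipschitz extension if they agree on the intersection.

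Choose a Lipschitz $\psi$ with compact support in $\overline W$ that equals, on each undilated prop, the barycentric coordinate of its apex. Summing over all frames, each in its local coordinates, put
$$
u_0=U+\sum\ell^{-1}\psi(x/\ell)\,U(\omega).
$$
This field is affine on $P$ and on each prop, and vanishes on the anchors. By scaling, $\|\nabla(u_0-U)\|_{L^2}^2=\mathcal O(1/\ell)$.

On $S$, the affine field $-\ell^{-2}x_3U(\omega)$ agrees with $u_0$ at $\omega$, at $b$, and on $\{x_3=0\}$. Hence there is a Lipschitz field $w$, independent of $n$, such that
$$
w=-\ell^{-2}x_3U(\omega)-u_0\quad\text{on each }S,
$$
and $w=0$ on $P$, on the props, and on each local half-space $\{x_3\ge0\}$.

Let $d$ be the distance to the union of the segments $[\omega,0]$, and put
$$
\chi=\min\Big\{1,\frac{\log_+(1/d)}{\log(n/2)}\Big\},\qquad u_1=u_0+\chi w.
$$
Then $\chi=1$ on the levers, and $\|\chi\|_{H^1}^2=\mathcal O(\ell^2/\log n)$. The anchors meet the support of $\chi$ only where $w=0$. So $u_1$ is affine on every special tetrahedron, vanishes on $\partial\Omega$, and can be made to satisfy $\|\nabla(u_1-U)\|_{L^2}<\eta/2$.

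*Step 4: the mesh.* Bing's extension theorem says that every finite geometric simplicial complex in $\mathbb R^3$ is a subcomplex of a triangulation of a convex polytope [16, Theorem I.2.A]; see also [17, Appendix]. Since $\mathcal G$ contains $\partial\Omega$, we obtain a triangulation $\mathcal T$ of $\Omega$ containing $\mathcal G$.

Let $u_2$ be the nodal interpolant of $u_1$ on $\mathcal T$. The Lipschitz field $u_1-u_2$ vanishes on $|\mathcal G|$. It can therefore be approximated in $H^1$ by a piecewise affine field $u_3$ with compact support in $\Omega\setminus|\mathcal G|$. We need a subdivision of $\mathcal T$ that leaves $\mathcal G$ intact and makes $u_3$ affine on each simplex.

First star all simplices outside $\mathcal G$, in order of decreasing dimension, so that $\mathcal G$ becomes a full subcomplex. Let $h$ be the piecewise affine function equal to $0$ at the vertices of $\mathcal G$ and $1$ at the others. Its zero set is $|\mathcal G|$. Next star, in the same order, each simplex on which $h$ is nonconstant, at a point where $h=t$.

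The simplices meeting $|\mathcal G|$ now lie in $\{h\le t\}$. For small $t$, the subcomplex of simplices disjoint from $|\mathcal G|$ thus contains $\operatorname{supp}u_3$. Subdivide this subcomplex to fit $u_3$, and extend the subdivision by joins with simplices of $\mathcal G$. Then $u=u_2+u_3$ satisfies (b) with strict inequality.

*Step 5: removal of divergence-free fields.* Let $v\in\mathbb U$ be divergence-free. The independent triples of volume gradients in Step 2 force $v=0$ at the terminals, then at each $b$, and then at each $\omega$. Thus $v=0$ on $|\mathcal G|$.

If $v\ne0$, then $\nabla v$ jumps across a face shared by two nonspecial tetrahedra. Otherwise $v$ would be affine on each face-connected component of nonspecial tetrahedra and zero on its boundary, and so would vanish.

Apply Lemma 5.1 to such a pair. Every divergence-free field on the new mesh is affine on this pair, so it is also a divergence-free field on the old mesh. The dimension of the space of these fields has strictly decreased. Property (a) is unaffected. If we keep the nodal values of $u$ and displace the new vertices slightly enough, (b) persists. Finitely many repetitions give (c). ∎

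### 5.2. Orbits of period two

**Theorem 5.3.** *For every $K>2$, there are a tetrahedral mesh with boundary vertices on the unit sphere, a mass distribution, and distinct orientation-preserving maps $f,g$, equal to the identity on the boundary, such that*
$$
\Phi(f)=g,\qquad \Phi(g)=f,\qquad \kappa(f,g)<K.
$$
*Both steps are moderate.*

*Proof.* Let $M_\rho=2D_{\mathrm{id}}-H_{\mathrm{id}}$. As a form on $\mathbb U$, it is linear in $\rho$. By (3.5),
$$
M_\rho(v)=\int(2-\rho)p^2+3(\rho-1)|A^{\rm s}|^2+(\rho+3)|A^{\rm a}|^2.\tag{5.2}
$$
Since $\int|A|^2=\int(p^2+2|A^{\rm a}|^2)$, the form $M_1$ is positive definite. We first find a solution $\rho$ of (5.1) for which $M_\rho$ has exactly one negative eigenvalue.

Let $P$ be a convex polytope between the centered balls of radii $1/2$ and $1$. By Bogovskiĭ's theorem [18, §III.3], each $p\in L^2(P)$ of mean zero equals $\operatorname{div}w$ for some $w\in H_0^1(P)^3$ with $\|\nabla w\|_{L^2}\le C\|p\|_{L^2}$. Here $C$ is an absolute constant. If $p=\operatorname{div}v$, integration by parts gives $\int_Pp^2=\int_P\operatorname{tr}(A\nabla w)$, that is,
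$$
\tfrac23\int_Pp^2=\int_P\operatorname{tr}\big((A^{\rm s}+A^{\rm a})\nabla w\big).
$$
Thus, for an absolute constant $C_0\ge1$,
$$
\int_Pp^2\le C_0\int_P\big(|A^{\rm s}|^2+|A^{\rm a}|^2\big)\qquad\text{if }\int_Pp=0.
$$
Choose $k\in(2,K)$ with $k-2\le2/C_0$, and put $\rho_0=1+(k-1)\mathbf 1_P$. Then (5.2) gives
$$
M_{\rho_0}(v)\ge C_0^{-1}\int|\nabla v|^2\qquad\text{if }\int_P\operatorname{div}v=0.\tag{5.3}
$$

Next consider the field $x/\max\{1,|x|^3\}$. Its gradient is $I$ in the unit ball $\mathbb B^3$, and is symmetric and trace-free outside. For this field, the integral (5.2) over $\mathbb R^3$ equals
$$
9|\mathbb B^3\setminus P|-9(k-2)|P|.
$$
Choose an inscribed polytope $P$ that makes this number negative. A cutoff at a large radius gives a compactly supported $U$ with $M_{\rho_0}(U)<0$.

Apply Proposition 5.2 with $\eta$ small, and in particular with $(k+\eta)/(1-\eta)<K$. Since
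$$
|M_\rho(v)-M_{\rho_0}(v)|\le3\eta\int|\nabla v|^2,
$$
we have $M_\rho(u)<0$, while $M_\rho$ remains positive definite on the hyperplane in (5.3).

For some $t\in(0,1)$, the pressure $\rho^*=1+t(\rho-1)$ therefore makes $M_{\rho^*}$ singular. This form is positive definite on the same hyperplane, so its kernel is spanned by one vector $v_0$. Moreover, $\rho^*$ satisfies (5.1), and $\max\rho^*/\min\rho^*<K$.

We finish with a bifurcation from a simple eigenvalue, as in [19]. Regard $\rho$ as a variable, identify forms with their matrices, and split the following polynomial into its even and odd parts in $s$:
$$
[L(\mathrm{id}+sv)(\mathrm{id}-sv)]_{\mathtt I}=R_0(s^2,v,\rho)+sR_1(s^2,v,\rho).\tag{5.4}
$$
The left side is $\frac12\nabla E(\mathrm{id}+sv)-2s[L(\mathrm{id}+sv)\mathbf v]_{\mathtt I}$. Hence
$$
R_0(0,v,\rho)=B\rho,\qquad R_1(0,v,\rho)=-M_\rho v,
$$
where $B\rho$ is the functional in (5.1). Both vanish at $(v_0,\rho^*)$. Their derivative there is
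$$
(\dot v,\dot\rho)\mapsto\big(B\dot\rho,\ -M_{\rho^*}\dot v-M_{\dot\rho}v_0\big).
$$
This map is onto. Indeed, $B$ is onto by Proposition 5.2(c), and the range of $M_{\rho^*}$ is $v_0^\perp$. The variation $\dot\rho=1$ supplies the missing direction, since $B1=0$ and $M_1(v_0)>0$.

The implicit function theorem now gives, for every small $s\ne0$, a solution $(v,\rho)$ of $R_0=R_1=0$ close to $(v_0,\rho^*)$. By (5.4), $\Phi$ interchanges $\mathrm{id}+sv$ and $\mathrm{id}-sv$. For small $s$, these maps have all the required properties. Finally, rescale $\Omega$ to the unit sphere. ∎

**Remark 5.4.** The constant in (3.4) is also optimal for every $K\in(1,2]$. Take $1<k<K$ and $\lambda=\lambda(k)$ in (3.5). For the radial field above, the right side tends to zero as $P$ fills the ball. Proposition 5.2 then gives critical points with distortion below $K$ and a relative eigenvalue $\lambda'$ arbitrarily close to $\lambda(k)$. A step starting nearby along its eigenvector lowers $E$ by $(2-\lambda'+o(1))D_f(g-f)$. Now let $k\to K$.

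## 6. Safeguarded VSEM and penalized OMT maps

The experiments in [1] show that a few tetrahedra may fold in practice, and then Theorem 4.3 does not apply. A small modification handles this case. It also accommodates the transport cost of [1, Section 5] as a penalty.

Fix $\gamma\ge0$, weights $\nu_i>0$, and reference points $\mathbf a_i$. For OMT, these are the vertex masses and the source vertices. Put $N=\operatorname{diag}(\nu_i)$ and
$$
G(f)=E(f)+\gamma\sum_{i\in\mathtt I}\nu_i\|\mathbf f_i-\mathbf a_i\|^2,\qquad Q(f)=[L(f)]_{\mathtt I,\mathtt I}+\gamma N.
$$

**Algorithm (one safeguarded step).**

1. Solve $Q(f)\mathbf u=-\frac12\nabla G(f)$.
2. Put $D_s=(\mathbf u^s)^\top Q(f)\mathbf u^s$ and $D=D_1+D_2+D_3$.
3. If $G(f+u)\le G(f)-D/3$, return $f+u$.
4. Otherwise, choose $s$ with the largest $D_s$, and change only $\mathbf f^s$, to $\mathbf f^s+\mathbf u^s$.

The system is solvable even when it is singular, because $L(f)$ is positive semidefinite by (2.1). Any solution may be used. The number $D$ is the squared norm of $\frac12\nabla G$ in the metric given by the pseudoinverse of $Q(f)$.

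For $\gamma=0$, the trial map $f+u$ is the usual VSEM update. By Theorem 3.2, it is accepted whenever both maps preserve orientation and $\kappa(f,f+u)\le3/2$.

**Lemma 6.1.** *For every map $f$ and each $s$, changing only $\mathbf f^s$ to $\mathbf f^s+\mathbf u^s$ lowers $G$ by at least $D_s$.*

*Proof.* Each $V_\tau$ is affine in $\mathbf f^s$. The change in $G$ is therefore exactly
$$
-2D_s+\sum_\tau\frac1{\mu(\tau)}\Big(\sum_iu_i^s\frac{\partial V_\tau}{\partial f_i^s}\Big)^2+\gamma(\mathbf u^s)^\top N\mathbf u^s.
$$
Each square is at most $\|\sum_iu_i^s\nabla_iV_\tau\|^2$. By (2.1), the last two terms total at most $D_s$. ∎

**Theorem 6.2.** *Run the safeguarded iteration on any mesh, from any initial map.*

*(i) The values $G(f^{(m)})$ are nonincreasing, and*
$$
\min_{j<m}D^{(j)}\le\frac{3\,(G(f^{(0)})-\inf G)}m.
$$

*(ii) If $Q$ is nonsingular at some accumulation point, then the whole sequence converges to that point, which is critical. For $\gamma=0$, the convergence is R-linear in cases (a)–(c) of Lemma 4.2.*

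*(iii) If $\gamma>0$, the sequence always converges to a critical point. With the other data fixed, for almost every $\mathbf a$ the convergence is R-linear from every initial map.*

*Proof.* By Lemma 6.1, each step lowers $G$ by at least $D/3$. Summing proves (i).

The squared $Q(f)$-norm of the step taken lies between $D/3$ and $D$. Near a point where $Q$ is nonsingular, $D$ is comparable to $\|\nabla G\|^2$. Thus (4.2) holds there, and Lemmas 4.1 and 4.2 give (ii).

If $\gamma>0$, then $G$ has compact sublevel sets and $Q$ is always positive definite, so (ii) applies. The critical point equation is
$$
\mathbf f_{\mathtt I}+(2\gamma N)^{-1}\nabla E(f)=\mathbf a.
$$
By Sard's theorem, almost every $\mathbf a$ is a regular value of the left side. For such $\mathbf a$, every critical point of $G$ has a nonsingular Hessian. Then (4.1) holds with $\theta=\frac12$, and Lemma 4.1 gives R-linear convergence. ∎

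## 7. Concluding remarks

We have shown that a bound on the stretch factors forces the whole VSEM sequence to converge, without any assumption on mesh quality. For moderate steps, the threshold is exactly $2$. Our geometric hypothesis replaces the spectral hypothesis of [1]; we do not claim that either implies the other.

The limits obtained here are critical points and need not be global minimizers or exactly mass-preserving. We do not know whether the restriction to moderate steps can be dropped for $1.9<K<2$, or whether regularity can be dropped from Lemma 4.2(c). The meshes of Section 5 contain very thin tetrahedra, so shape-regular meshes may admit a larger threshold.
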